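# A Short Proof of the Gelfand–Mitter Theorem on Simulated Annealing Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter proved that the algorithm $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$, confined to a ball, converges in law to the zero-temperature Gibbs measure. We give a short self-contained proof, with the same constants and fewer hypotheses. Once the accumulated gradient errors are removed from the iterates, a single change of measure turns the last part of the trajectory into a Langevin diffusion at fixed temperature. A second use of the same formula shows that this diffusion forgets its starting point. No convergence theorem for annealed diffusions, large deviation principle, or spectral estimate is used.

**Key Words.** Simulated annealing, Stochastic approximation, Girsanov's theorem, Doeblin's condition.

## 1. Introduction

The problem is to locate a global minimum of a smooth function $U(\cdot)$ on a ball $D\subset\mathbb R^d$ when the gradient can be measured only with error. Consider the algorithm

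$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k, \tag{1.1}$$

where $\xi_k$ is the measurement error and the $W_k$ are independent standard Gaussian vectors. Let $a_k=A/k$ and $b_k^2=B/(k\log\log k)$. Gelfand and Mitter [1] showed that if (1.1) is kept inside $D$ and $B/A$ lies between two constants $C_0$ and $C_1$, then the law of $X_k$ converges to a measure carried by the global minima. The errors may be biased and dependent, and their variance may grow. The critical points of $U(\cdot)$ may be degenerate.

The proof in [1] passes through a diffusion with decreasing temperature and a degenerate coefficient. The algorithm is compared with it by Gronwall estimates for two auxiliary chains. That diffusion is then compared with a nondegenerate one. The estimates on cooling, exit times, and approach to equilibrium are quoted from Chiang, Hwang, and Sheu [2]. The version on $\mathbb R^d$ in [3] and the recent annealing result of Jia and Ouyang [4] also rest on [2].

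Other methods give rates or better constants, under different hypotheses. Holley, Kusuoka, and Stroock [5] treat continuous time through the spectral gap. Tang and Zhou [6] treat (1.1) with exact gradients and nondegenerate critical points, using the asymptotics of the logarithmic Sobolev constant. Bras and Pagès [7] use Wasserstein contraction and weak error expansions, for $C^3$ potentials, centered errors with all moments, and a sufficiently large cooling constant. Closest to our argument, apart from [2], is the work of Wang and Zhu [8]. They compare an implicit scheme having exact gradients with a reflected diffusion at fixed temperature, which they analyze by Poincaré inequalities and semigroup estimates.

Our proof is simpler than these in three respects. First, one comparison accounts for the discretization, the gradient errors, and the cooling together. The point is to remove $\sum a_j\xi_j$ from the *state* before changing measure, so that the errors affect the drift only through their partial sums, which are small. Second, approach to equilibrium is read directly from the definition of $C_0$. A path ending at a global minimum, plus a Wiener process, has a terminal law that does not depend on where the path began. Finally, the boundary rule needs no separate analysis, since a rejection leaves the iterate nearer to the origin than the proposal was.

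Several ingredients are borrowed. Freezing the temperature on a final interval by a time change and Girsanov's theorem goes back to [2] and is also used in [8]. Girsanov bounds for discretized Langevin dynamics appear in [9] and [10]. Controlling errors through their partial sums is basic to the ODE method [11], and auxiliary iterates are common in optimization [12]. The shift along a path in Section 4 is the device behind the Freidlin–Wentzell lower bound [13], and the contraction that follows it is Doeblin's. Our contribution is the combination, and the steps it makes unnecessary.

## 2. Main Results and Discussion

We write $\|f\|=\sup|f|$ for functions and $\|\mu-\nu\|_{TV}=\sup_\Gamma|\mu(\Gamma)-\nu(\Gamma)|$ for probability measures. Let $0<r_0<r_1<r$ and $D=\{y:|y|\le r\}$. The algorithm of [1] is

$$\begin{aligned}\tilde X_{k+1}&=X_k-a_k(\nabla U(X_k)+\xi_k)+b_k\sigma(X_k)W_k,\\ X_{k+1}&=\tilde X_{k+1}\ \text{ if }\tilde X_{k+1}\in D,\qquad X_{k+1}=X_k\ \text{ otherwise},\end{aligned}\tag{2.1}$$

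with $X_0=x\in D$. Denote by $\mathscr F_k$ the $\sigma$-field generated by $X_0$ and the pairs $(\xi_j,W_j)$, $j<k$. Our hypotheses are the following.

**(A1)** $U\in C^2(D)$, $\min U=0$, and $\langle\nabla U(y),y\rangle>0$ for $r_0\le|y|\le r$.

**(A2)** $\sigma:D\to[0,1]$ is measurable and equals $1$ for $|y|\le r_1$.

**(A3)** For large $k$, $a_k=A/k$ and $b_k^2=B/(k\log\log k)$, with $A,B>0$.

**(A4)** $W_k$ is standard Gaussian and independent of $\mathscr F_k$. Almost surely $E\{|\xi_k|^2\mid\mathscr F_k\}=O(a_k^\alpha)$ and $E\{\xi_k\mid\mathscr F_k\}=O(a_k^\beta)$ as $k\to\infty$, uniformly in the sample point and in $x$.

**(A5)** The probability measure $\pi^\varepsilon$ on $D$ with density proportional to $e^{-2U/\varepsilon^2}$ converges weakly to a limit $\pi$ as $\varepsilon\to0$.

In [1] it is assumed in addition that $\sigma(\cdot)$ is Lipschitz and vanishes exactly on the boundary, and that $\xi_k=0$ when $|X_k|\ge r_1$. We do not need these conditions.

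The upper constant of [1] is

$$C_1=\tfrac32(M_1-M_0),\qquad M_0=\max_{|y|=r_0}U(y),\quad M_1=\min_{|y|=r_1}U(y).$$

The lower constant is that of [2], applied to a $C^2$ extension of $U(\cdot)$ to $\mathbb R^d$. The *action* of an absolutely continuous path $\psi$ on $[0,s]$ is

$$J(\psi)=\frac12\int_0^s|\dot\psi+\nabla U(\psi)|^2\,dt.$$

Let $I(s,y,y')$ be its infimum over paths from $y$ to $y'$, and let $S_0$ be the set of critical points of $U(\cdot)$ in $D$. In the form given in [3],

$$C_0=\tfrac32\sup_{y,y'\in S_0}\Big(\lim_{s\to\infty}I(s,y,y')-2U(y')\Big).$$

(In [2] the supremum is taken over sets containing $S_0$, and before the limit. This can only increase the constant, so the theorem below covers that form too.)

**THEOREM.** *Assume* (A1)–(A5) *with $\alpha>-1$, $\beta>0$, and $C_0<\min\{B/A,\,C_1\}$. Then for every continuous $f(\cdot)$ on $D$,*

$$\lim_{m\to\infty}\ \sup_{x\in D}\big|E\{f(X_m)\mid X_0=x\}-\pi(f)\big|=0.$$

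This contains the theorem of [1], where $C_0<B/A<C_1$.

We use only one property of $C_0$. Fix a global minimum $x^*$. By (A1), $x^*\in S_0\subset\{|y|<r_0\}$, so $C_0\ge0$. If $\frac23C_0<\kappa<\frac23C_1$, then

$$\text{every }y\in S_0\text{ is joined to }x^*\text{ by a path in }D\text{ of action less than }\kappa. \tag{2.2}$$

Indeed, taking $y'=x^*$ in the definition gives a path of action less than $\kappa$. Since $\frac12|\dot\psi+\nabla U(\psi)|^2\ge2\frac{d}{dt}U(\psi)$, passing from radius $r_0$ to radius $r_1$ costs at least $2(M_1-M_0)>\kappa$. The path therefore stays in $D$.

As (2.2) does not involve the extension, we may now choose a convenient one. Take $U\in C^2(\mathbb R^d)$, positive outside $D$ and equal to $|y|$ for large $|y|$. Then $\nabla U$ is bounded and Lipschitz. The fixed-temperature diffusion

$$dz(t)=-\nabla U(z(t))\,dt+\varepsilon\,dw(t) \tag{2.3}$$

has the invariant probability measure $\hat\pi^\varepsilon\propto e^{-2U/\varepsilon^2}dy$ on $\mathbb R^d$ (see, e.g., [14]). Since $\inf_{D^c}U>0=\min U$, we have $\hat\pi^\varepsilon(D^c)\to0$, and hence $\hat\pi^\varepsilon\to\pi$ weakly. Write $P_y^\varepsilon$ for the law of (2.3) started at $y$, and $K_t(y,\cdot)$ for its transition kernel. Extend $f(\cdot)$ to a bounded uniformly continuous function on $\mathbb R^d$.

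Put $C=B/A$. Fix $h$, and then $\rho\in(r_0,r_1)$ close to $r_1$, so that

$$\tfrac23C_0<h<\tfrac23\min\{C,C_1\},\qquad M_\rho:=\min_{|y|=\rho}U(y)>M_0+h. \tag{2.4}$$

For a continuous path $z$ let $\tau(z)=\inf\{t\ge0:|z(t)|\ge\rho\}$.

Given a large terminal index $m$, define a noise level, a starting index, and a clock by

$$\varepsilon^2=\frac{C}{\log\log m},\qquad H=e^{h/\varepsilon^2}=(\log m)^{h/C},\qquad n=\lceil me^{-H}\rceil,$$

$$t_k=\varepsilon^{-2}\sum_{j=n}^{k-1}b_j^2\quad(n\le k\le m),\qquad T=t_m.$$

Since $H=o(\log m)$, we have $n\ge\sqrt m$ for large $m$. For $n\le k<m$, the bound $\log k\ge\log m-H$ gives

$$\lambda_k:=\frac{a_k}{t_{k+1}-t_k}=\frac{\log\log k}{\log\log m}=1-O\Big(\frac{H}{\log m}\Big). \tag{2.5}$$

In particular $T\sim\sum_{k=n}^{m-1}a_k\sim Ae^{h/\varepsilon^2}$.

The theorem rests on three lemmas. All limits involving $\{X_k\}$ are uniform in $x\in D$.

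**LEMMA 1.** *$P\{|X_k|\ge r_0\}\to0$ as $k\to\infty$.*

**LEMMA 2.** *Let $z(\cdot)$ solve* (2.3) *with $z(0)$ distributed as $X_n$. Then, as $m\to\infty$,*

$$|Ef(X_m)-Ef(z(T))|\le2\|f\|\,P\{\tau(z)\le T\}+o(1).$$

**LEMMA 3.** *If $\varepsilon\to0$ and $T\sim Ae^{h/\varepsilon^2}$, then uniformly for $|y|\le r_0$,*

$$P^\varepsilon_y\{\tau(z)\le T\}\to0\qquad\text{and}\qquad\|K_T(y,\cdot)-\hat\pi^\varepsilon\|_{TV}\to0.$$

Section 3 contains the proofs of the first two lemmas, and Section 4 that of the third.

**PROOF OF THE THEOREM.** Take $z(\cdot)$ as in Lemma 2. By Lemma 1, $|z(0)|\le r_0$ with probability tending to one. Conditioning on $z(0)$ and using Lemma 3, we get $P\{\tau(z)\le T\}\to0$ and $Ef(z(T))-\hat\pi^\varepsilon(f)\to0$. Since $\hat\pi^\varepsilon(f)\to\pi(f)$, Lemma 2 gives $Ef(X_m)\to\pi(f)$. □

Each bound on $h$ in (2.4) has one role. Over a time of order $e^{h/\varepsilon^2}$, cooling is negligible because $h<\frac23C$, the boundary is not reached because $h<\frac23C_1$, and the starting point is forgotten because $h>\frac23C_0$. The interval used in [1] corresponds to $h=\frac23C$, which explains the restriction $B/A<C_1$ there. We make no attempt to lower $C_0$ or to obtain a rate.

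## 3. Proofs of Lemmas 1 and 2

Below, $c$ denotes a positive constant which may vary from line to line. It does not depend on indices, on $\varepsilon$, or on starting points. We use Girsanov's theorem in the following standard form [15, Section 3.5].

**PROPOSITION 1.** *Let $w(\cdot)$ be a Wiener process for a filtration $\{\mathscr G_t\}$. Let $v(\cdot)$ be progressively measurable, with $\int_0^s|v|^2dt$ bounded by a constant. Put*

$$\Lambda=\frac1\varepsilon\int_0^s\langle v,dw\rangle+\frac1{2\varepsilon^2}\int_0^s|v|^2dt.$$

*Then $dQ=e^{-\Lambda}dP$ defines a probability measure which agrees with $P$ on $\mathscr G_0$. Under $Q$, the process $\tilde w(t)=w(t)+\varepsilon^{-1}\int_0^tv$ is a $\{\mathscr G_t\}$-Wiener process on $[0,s]$.*

Thus a process satisfying $dY=(-\nabla U(Y)+v)\,dt+\varepsilon\,dw$ solves (2.3) under $Q$.

**PROOF OF LEMMA 1.** By (A1) and compactness there is $r'\in(0,r_0)$ such that $\langle\nabla U(y),y\rangle\ge c|y|^2$ for $r'\le|y|\le r$. Let $g(y)=(|y|-r')_+^2$. Its gradient is Lipschitz with constant $2$, and $\langle\nabla g,\nabla U\rangle\ge cg$ on $D$.

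Whether or not the proposal is accepted, $|X_{k+1}|\le|\tilde X_{k+1}|$. Hence

$$g(X_{k+1})\le g(\tilde X_{k+1})\le g(X_k)+\langle\nabla g(X_k),\tilde X_{k+1}-X_k\rangle+|\tilde X_{k+1}-X_k|^2.$$

Taking expectations and using (A4), we obtain for large $k$

$$Eg(X_{k+1})\le(1-ca_k)\,Eg(X_k)+O\big(a_k^{1+\beta}+a_k^2+a_k^{2+\alpha}+b_k^2\big).$$

The last term is $o(a_k)$, while $\sum a_k=\infty$ and $g\le r^2$ on $D$. Therefore $Eg(X_k)\to0$ uniformly in $x$, and Markov's inequality finishes the proof. □

**PROOF OF LEMMA 2.** *Step 1: interpolation.* Enlarge the probability space by independent Brownian bridges, and use them to construct a Wiener process on $[0,T]$ with

$$\varepsilon\big(w(t_{k+1})-w(t_k)\big)=b_kW_k,\qquad n\le k<m.$$

Let $\mathscr G_t$ be generated by $w(\cdot)$ up to time $t$ and by the $\mathscr F_k$ with $t_k\le t$. By (A4) the whole sequence $W_k,W_{k+1},\dots$ is independent of $\mathscr F_k$. So $w(t_k+\cdot)-w(t_k)$ is independent of $\mathscr G_{t_k}$, and $w(\cdot)$ is a $\{\mathscr G_t\}$-Wiener process. This holds even if $\xi_k$ depends on $W_k$, because $\xi_k$ is adjoined only at time $t_{k+1}$.

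Define an adapted process by $Y(0)=X_n$ and

$$dY(t)=-\lambda_k\nabla U(X_k)\,dt+\varepsilon\,dw(t),\qquad t_k\le t<t_{k+1}.$$

Its increment over $[t_k,t_{k+1}]$ is $-a_k\nabla U(X_k)+b_kW_k$. The omitted errors add up to $R_k=\sum_{j=n}^{k-1}a_j\xi_j$.

*Step 2: $Y(\cdot)$ stays near the iterates.* Split $\xi_j$ into its conditional mean and a martingale difference. Doob's inequality and (A4) give

$$E\max_{n\le k\le m}|R_k|\le c\sum_{j\ge n}a_j^{1+\beta}+c\Big(\sum_{j\ge n}a_j^{2+\alpha}\Big)^{1/2}=O\big(n^{-\beta}+n^{-(1+\alpha)/2}\big).$$

Doob's inequality for $w(\cdot)$ gives

$$\sum_{k=n}^{m-1}E\sup_{t_k\le t\le t_{k+1}}|Y(t)-Y(t_k)|^4\le c\sum_{k\ge n}(a_k^4+b_k^4)=O(n^{-1}).$$

Put $\delta=1/\log m$. Let $\Omega_m$ be the event that all the $|R_k|$ and all these oscillations $|Y(t)-Y(t_k)|$ are at most $\delta$. Since $n\ge\sqrt m$, Markov's inequality yields $P(\Omega_m)\to1$.

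Write $\tau=\tau(Y)$, and take $m$ so large that $\rho+\delta<r_1$. On $\Omega_m$,

$$X_k=Y(t_k)-R_k\qquad\text{whenever }t_k\le\tau. \tag{3.1}$$

This is clear for $k=n$. Suppose it holds for $k$ and that $t_{k+1}\le\tau$. Then $|X_k|\le\rho+\delta$, so $\sigma(X_k)=1$ and $\tilde X_{k+1}=Y(t_{k+1})-R_{k+1}$. This proposal has norm at most $\rho+\delta$ and is accepted, which proves (3.1).

*Step 3: change of measure.* Up to time $\tau$ we have $dY=(-\nabla U(Y)+v)\,dt+\varepsilon\,dw$, where

$$v(t)=\big(\nabla U(Y(t))-\lambda_k\nabla U(X_k)\big)1_{\{t<\tau\}},\qquad t_k\le t<t_{k+1}.$$

The process $v(\cdot)$ is bounded and progressively measurable. On $\Omega_m$, (3.1) and (2.5) give $|v|\le c(\delta+H/\log m)\le cH/\log m$. Hence, on $\Omega_m$,

$$\frac1{\varepsilon^2}\int_0^T|v|^2dt\le\frac{cH^3}{\varepsilon^2(\log m)^2}\le c\,(\log\log m)(\log m)^{3h/C-2}\to0. \tag{3.2}$$

Apply Proposition 1 with $s=T$. The left side of (3.2) is the quadratic variation of the stochastic integral in $\Lambda$, and it tends to zero in probability. So $\Lambda\to0$ in probability, and

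$$\|P-Q\|_{TV}=E(1-e^{-\Lambda})_+\to0. \tag{3.3}$$

None of these bounds depends on $x$.

Let $z(\cdot)$ solve (2.3) with driving process $\tilde w(\cdot)$ and $z(0)=X_n$. Under $Q$ it has the law specified in the lemma. By pathwise uniqueness it equals $Y(\cdot)$ up to time $\tau\wedge T$. Thus on $\Omega_m\cap\{\tau(z)>T\}$, (3.1) gives $|X_m-z(T)|\le\delta$. By the uniform continuity of $f(\cdot)$,

$$|E_Qf(X_m)-E_Qf(z(T))|\le2\|f\|\big(Q\{\tau(z)\le T\}+Q(\Omega_m^c)\big)+o(1).$$

By (3.3), $Q(\Omega_m^c)\to0$ and $E_Qf(X_m)-Ef(X_m)\to0$. □

**REMARK.** Putting $\xi_k$ itself into the drift, as in [10], would produce a term of order $\varepsilon^{-2}\sum_{k=n}^{m-1}a_k|\xi_k|^2$ in (3.2). That term diverges even for errors of constant size.

## 4. Proof of Lemma 3

Only the diffusion (2.3) appears in this section. We bound its exit probability with a Lyapunov function. We then show that the laws started from any two points of $D$ overlap after a fixed time, and iterate.

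**LEMMA 3.1.** *If $\varepsilon\to0$ and $T\sim Ae^{h/\varepsilon^2}$, then $P^\varepsilon_y\{\tau(z)\le T\}\to0$ uniformly for $|y|\le r_0$.*

**PROOF.** By (2.4) we can choose $M$ with $M_0<M<M_\rho-h$. Multiply $U(\cdot)$ by a smooth radial cutoff which rises from $0$ to $1$ in a thin shell just inside radius $r_0$. This gives $G\in C^2$ with $G=U$ for $|y|\ge r_0$ and $G\le M$ for $|y|\le r_0$. For $F=e^{G/\varepsilon^2}$, the generator $\mathscr L$ of (2.3) gives

$$\mathscr LF=\frac{F}{2\varepsilon^2}\Big(|\nabla G|^2-2\langle\nabla U,\nabla G\rangle+\varepsilon^2\Delta G\Big).$$

For $r_0\le|y|\le\rho$ the bracket equals $-|\nabla U|^2+\varepsilon^2\Delta U$, which is negative for small $\varepsilon$ by (A1). For $|y|\le r_0$ we have $\mathscr LF\le c\varepsilon^{-2}e^{M/\varepsilon^2}$. By Itô's formula,

$$e^{M_\rho/\varepsilon^2}P^\varepsilon_y\{\tau(z)\le T\}\le E^\varepsilon_yF\big(z(T\wedge\tau(z))\big)\le(1+c\varepsilon^{-2}T)\,e^{M/\varepsilon^2}.$$

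The claim follows because $M+h<M_\rho$. □

**LEMMA 3.2.** *Let $\frac23C_0<\kappa<h$. There is $s>0$ such that, for all small $\varepsilon$ and all $y,y'\in D$,*

$$\|K_s(y,\cdot)-K_s(y',\cdot)\|_{TV}\le1-\tfrac12e^{-\kappa/\varepsilon^2}.$$

**PROOF.** Fix $\kappa'\in(\frac23C_0,\kappa)$. Let $O_s$ be the set of points of $\mathbb R^d$ that are joined to $x^*$ in time $s$ by a path of action less than $\kappa'$. This set is open, since adding $(1-t/s)(y'-y)$ to a path $\psi(t)$ changes its action continuously in $y'$. It increases with $s$, since waiting at $x^*$ costs nothing. By (2.2), the open set $O=\bigcup_sO_s$ contains $S_0$.

The flow $\dot\psi=-\nabla U(\psi)$ from any $y\in D$ has zero action, stays in $D$ by (A1), and satisfies $\int_0^\infty|\nabla U(\psi)|^2dt\le U(y)$. It therefore accumulates at a point of $S_0$ and enters $O$. Hence $D\subset O$, and by compactness $D\subset O_s$ for some $s$.

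Given $y\in D$, take a path $\psi$ on $[0,s]$ from $y$ to $x^*$ with $J(\psi)<\kappa'$, and put

$$Y=\psi+\varepsilon w,\qquad v=\dot\psi+\nabla U(Y).$$

Then $dY=(-\nabla U(Y)+v)\,dt+\varepsilon\,dw$. The law $\gamma$ of $Y(s)=x^*+\varepsilon w(s)$ does not depend on $y$.

The process $v(\cdot)$ differs from $\dot\psi+\nabla U(\psi)$ by at most $c\min\{1,\varepsilon|w|\}$. So $\int_0^s|v|^2dt\le c$, Proposition 1 applies, and

$$E|\varepsilon^2\Lambda-J(\psi)|\le\varepsilon\,E\Big|\int_0^s\langle v,dw\rangle\Big|+E\Big|\frac12\int_0^s|v|^2dt-J(\psi)\Big|\le c\varepsilon$$

by the Itô isometry and the Cauchy–Schwarz inequality. Thus $P\{\varepsilon^2\Lambda>\kappa\}\le\frac14$ for small $\varepsilon$, uniformly in $y$. Since $Y(\cdot)$ solves (2.3) under $Q$, every Borel set $\Gamma$ satisfies

$$K_s(y,\Gamma)=E\{e^{-\Lambda}1_\Gamma(Y(s))\}\ge e^{-\kappa/\varepsilon^2}\big(\gamma(\Gamma)-\tfrac14\big).$$

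Applying this to $(y,\Gamma^c)$ and to $(y',\Gamma)$, we obtain

$$K_s(y,\Gamma)-K_s(y',\Gamma)=1-K_s(y,\Gamma^c)-K_s(y',\Gamma)\le1-\tfrac12e^{-\kappa/\varepsilon^2}.\qquad\square$$

**PROOF OF LEMMA 3.** The first assertion is Lemma 3.1. For the second, take $\kappa$ and $s$ from Lemma 3.2, let $|y|\le r_0$, and put

$$\theta=\tfrac12e^{-\kappa/\varepsilon^2},\qquad p=P^\varepsilon_y\{\tau(z)\le T\}+\hat\pi^\varepsilon(D^c),\qquad q_j=\|K_{js}(y,\cdot)-\hat\pi^\varepsilon\|_{TV}.$$

The Jordan decomposition gives $K_{js}(y,\cdot)-\hat\pi^\varepsilon=q_j(\mu-\nu)$, where $\mu,\nu$ are probability measures with $q_j\mu\le K_{js}(y,\cdot)$ and $q_j\nu\le\hat\pi^\varepsilon$. If $js\le T$, it follows that $q_j(\mu(D^c)+\nu(D^c))\le p$. By the invariance of $\hat\pi^\varepsilon$, and Lemma 3.2 integrated against $\mu\otimes\nu$,

$$q_{j+1}=q_j\|\mu K_s-\nu K_s\|_{TV}\le q_j\big(1-\theta\mu(D)\nu(D)\big)\le(1-\theta)q_j+\theta p.$$

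Let $N=\lfloor T/s\rfloor$. The distance to an invariant measure does not increase with time, so

$$\|K_T(y,\cdot)-\hat\pi^\varepsilon\|_{TV}\le q_N\le e^{-N\theta}+p.$$

Here $N\theta\to\infty$ because $\kappa<h$, and $p\to0$ uniformly in $y$ by Lemma 3.1. □
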